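# AN INTERIOR POINT METHOD WITH THE SHORT-STEP RATE FOR CONVEX PROGRAMS WITH COMPLEMENTARITY CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize a linear function over a compact convex set subject to $m$ complementarity constraints, given a self-concordant barrier with parameter $\nu$ for the convex constraints. The method takes one Newton step on a convex function per iteration and lets the ratio of the barrier and relaxation parameters adjust itself. It may stop and request feasibility restoration, but never does so from a start that is close enough to feasibility. In every run that does not stop, the complementarity residual is $\mathcal O(\nu e^{-ck/\sqrt\nu})$ at iteration $k$, with absolute constants. The objective values converge, their excess over the limit decays at the same rate up to a run-dependent factor, and each accumulation point solves its tightened problem. No constraint qualification at the limit, strong stationarity, second order condition or strict complementarity is assumed. If the MPCC multipliers at the accumulation points exist and are unique, as under MPCC-LICQ, then all accumulation points are local minimizers and the ratio stays bounded.

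**Key words.** Complementarity constraints, self-concordant barrier, method of centers, rate of convergence, strong stationarity.

**AMS subject classifications.** 90C33, 90C51, 90C25, 65K05.

## 1. Introduction.

We study the mathematical program with complementarity constraints (MPCC)

$$\min_{z=(x,w,y)} f(z)\quad\text{s.t.}\quad z\in\mathcal C,\qquad 0\le w\perp y\ge0, \tag{1.1}$$

where $w,y\in\mathbb R^m$, $f$ is affine and $\mathcal C$ is compact and convex. A convex objective is moved into $\mathcal C$ through its epigraph. Thus (1.1) covers bounded linear, convex quadratic, second order cone and semidefinite programs with added complementarity constraints. Without the last constraint, short-step interior point methods halve the error in $\mathcal O(\sqrt\nu)$ Newton steps, however degenerate the solution may be [10, 14]. We ask whether this rate survives the addition of complementarity.

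Raghunathan and Biegler [13] apply a barrier method to the relaxation of Scholtes [16],

$$w_iy_i\le t,\qquad w_i,y_i\ge0,\qquad i=1,\dots,m, \tag{1.2}$$

with a fixed ratio between the barrier parameter $\mu$ and $t$. They prove local quadratic convergence under MPCC-LICQ, strong stationarity, second order sufficiency and upper level strict complementarity. They leave open global convergence, a mechanism for bounding the multipliers, and the behavior when these assumptions fail. DeMiguel *et al.* [4] obtain local superlinear convergence with a two-sided relaxation. Pozharskiy *et al.* [12] report gains from adjusting $\mu$ and $t$ separately and nonmonotonically, and rely on [13] for the local rate.

Leyffer *et al.* [8] combine a barrier with the penalty $w^Ty$. Under MPCC-LICQ their limits are C-stationary, and strong stationarity follows under a further condition such as boundedness of the penalty parameter. With second order information, relaxation and penalty methods reach M-stationary points [1, 16]. Neither kind of point need be a local minimizer. Stronger limits are obtained by working on individual branches [5, 7], by solving linear programs with complementarity constraints [11], or by searching over constraint-preserving swaps [3]. On the complexity side, Hinder and Ye [6] reach an approximate Fritz John point of a general nonconvex program in $\mathcal O(\mu^{-7/4})$ trust region steps. However, every feasible point of an MPCC written as a nonlinear program is a Fritz John point.

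We know of no earlier interior point method for MPCCs whose rate is proved to depend on $\nu$ alone. We give such a method for (1.1). Deciding feasibility of (1.1) is NP-hard, and the method may stop and request restoration. This cannot happen if the start is close enough to feasibility. For every run that does not stop we prove the following.

1. Without regularity assumptions at the limit, the bounds on the complementarity residual and on the excess of $f$ over its limit are halved every $\mathcal O(\sqrt\nu)$ Newton steps. The first bound is explicit, while the second contains a run-dependent factor. All accumulation points solve their tightened problems (Theorem 4.4).
2. If the MPCC multipliers at the accumulation points exist and are unique, then all these points are strongly stationary local minimizers. The ratio $\mu/t$, which acts as a penalty parameter, stays bounded (Theorem 5.1). This needs no strict complementarity, curvature test or branch subproblem, and $\mathcal C$ need not be smooth or semialgebraic.

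We also give an explicit iteration bound, which is polynomial for rational polytopes when $m$ is fixed (Theorem 4.5).

The algorithm combines Renegar's method of centers [14] with the quadratic majorization of a bilinear term, as used by Beck *et al.* [2]. The new elements are the rule that moves the level and the majorant, and its analysis. Stationarity concepts and barrier estimates are collected in §2, and the algorithm is stated in §3. We prove the rate in §4, treat local minimizers in §5, and conclude in §6.

**Notation.** We write $u=(w,y)\in\mathbb R^{2m}$, and $j'$ is the index paired with $j$. Accents and superscripts on $z$ carry over to $u$. Further, $J(z)=\{j:u_j=0\}$ and $\mathcal P=\{z\in\mathcal C:u\ge0\}$. The unmarked norm is Euclidean, and $\circ$ is the componentwise product. Derivatives are taken within the affine hull of $\mathcal C$.

## 2. Preliminaries.

The following assumptions are in force throughout.

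**Assumptions (A)**

(A1) $m\ge1$, and $\mathcal C$ is a compact convex set of positive dimension. Its relative interior carries a $\nu_0$-self-concordant barrier $B_0$ and contains a point with $u>0$.

(A2) On $\mathcal P$ we have $0\le f\le1$ and $u_j\le1$ for all $j$.

Assumption (A2) only fixes the scaling. Every compact convex set has a self-concordant barrier [10]. The function $B=B_0-\sum_j\ln u_j$ is a barrier for $\mathcal P$ with parameter $\nu:=\nu_0+2m$.

The next two definitions adapt those of Scheel and Scholtes [15] to an abstract convex set.

DEFINITION 2.1 (Tight point). *A feasible point $\bar z$ is tight if it solves the tightened problem $\min\{f(z):z\in\mathcal C,\ u_j=0\ \forall j\in J(\bar z)\}$.*

The value of a tight point is determined by $J(\bar z)$, so the set $\mathcal V$ of these values is finite. A tight point at which no pair has $\bar u_j=\bar u_{j'}=0$ is a local minimizer.

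DEFINITION 2.2 (Multipliers and strong stationarity). *For a feasible $\bar z$, the set $\Lambda(\bar z)$ of MPCC multipliers consists of the $\lambda\in\mathbb R^{2m}$ that vanish outside $J(\bar z)$ and satisfy*

$$f(z)-\lambda^Tu\ge f(\bar z)\qquad\forall z\in\mathcal C. \tag{2.1}$$

*The point is strongly stationary if some $\lambda\in\Lambda(\bar z)$ has $\lambda_j\ge0$ whenever $j,j'\in J(\bar z)$.*

PROPOSITION 2.3 (Role of the multipliers).

(i) *If $\bar z$ is strongly stationary, then $f(z)\ge f(\bar z)-Cw^Ty$ for some $C$ and all $z\in\mathcal P$ near $\bar z$. In particular, $\bar z$ is a local minimizer of* (1.1).

(ii) *Let $\bar z$ be tight, and let $\mathcal C$ be described near $\bar z$ by affine equations and $C^1$ inequalities. Suppose MPCC-LICQ holds, that is, the ambient gradients of the equations, the active inequalities and the $u_j$, $j\in J(\bar z)$, are linearly independent. Then $\Lambda(\bar z)$ is a singleton.*

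*Proof.* (i) If $\lambda_j<0$ then $\bar u_{j'}>0$, so $u_j\le 2w^Ty/\bar u_{j'}$ near $\bar z$. Insert this in (2.1).

(ii) Condition (2.1) says that $\bar z$ minimizes $f-\lambda^Tu$ over $\mathcal C$. By convexity and linear independence, this is equivalent to the KKT conditions of the tightened problem, with $\lambda$ as the multiplier of its constraints $u_j=0$. These multipliers exist and are unique. □

We next measure the cost of setting small components to zero. For $z\in\mathcal P$ and $\tau>0$ let

$$\mathcal R(z,\tau)=\{z^*\in\mathcal P:\ u^*\le(1+10^{-4})u,\ \ u_j^*=0\text{ whenever }u_j\le\tau\},$$

$$\varrho(\tau)=\sup_{z\in\mathcal P}\ \min_{z^*\in\mathcal R(z,\tau)}\max\{f(z^*)-f(z),0\},$$

where the minimum over an empty set is $+\infty$. The function $\varrho$ is nondecreasing. If $w^Ty\le\tau^2$, every point of $\mathcal R(z,\tau)$ is feasible for (1.1).

LEMMA 2.4 (Rounding). *We have $\varrho(\tau)\to0$ as $\tau\to0$. If $\mathcal C$ is semialgebraic, then $\varrho(\tau)=\mathcal O(\tau^\gamma)$ for some $\gamma\in(0,1]$. Suppose $\mathcal P$ is a polytope of dimension $d$, and let $\sigma$ be the least positive value of any $u_j$ at a vertex. Then $\varrho(\tau)\le(d+1)\tau/\sigma$ whenever the right side is at most $10^{-5}$.*

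*Proof.* If $z^n\to\bar z$ in $\mathcal P$ and $\tau^n\to0$, then $\bar z\in\mathcal R(z^n,\tau^n)$ for large $n$. Compactness gives the first claim. For semialgebraic $\mathcal C$ the function $\varrho$ is semialgebraic, and a semialgebraic function with limit $0$ at $0$ is bounded there by a positive power of its argument.

For a polytope, write $z$ as a convex combination of $d+1$ vertices. Delete the vertices with coefficient at most $\tau/\sigma$ and rescale the other coefficients to obtain $z^*$. The deleted mass $s$ is at most $(d+1)\tau/\sigma$. Then $u^*\le u/(1-s)$ and $f(z^*)-f(z)\le s$. If $u_j\le\tau$, every vertex with a positive $u_j$ has been deleted. □

We use the following standard facts [9, Chapter 4], [10]. For a self-concordant function $\Psi$ with positive definite Hessian, let $\|d\|_z=(d^T\nabla^2\Psi(z)d)^{1/2}$. The Newton decrement $\delta(z)$ is the dual norm of $\nabla\Psi(z)$.

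(S1) If $\delta=\delta(z)<1$, then the minimizer $\hat z$ satisfies $\|z-\hat z\|_z\le\delta/(1-\delta)$. A full Newton step stays in the domain and leaves a decrement of at most $(\delta/(1-\delta))^2$.

(S2) Let $G$ be a $\vartheta$-self-concordant barrier, $z$ a point of its domain and $z^*$ a point of the closure. Then, for all $d$ and $0<s\le1$,

$$|\nabla G(z)^Td|^2\le\vartheta\, d^T\nabla^2G(z)d,\qquad \nabla G(z)^T(z^*-z)\le\vartheta,\qquad G(z^*+s(z-z^*))\le G(z)-\vartheta\ln s.$$

## 3. Algorithm.

The barrier term of (1.2) expands as $-\mu\ln(t-w_iy_i)=-\mu\ln t+(\mu/t)w_iy_i+\cdots$. We retain the bilinear term and use the identity

$$\frac{w_iy_i}{t}=\min\Big\{\tfrac12(pw_i^2+p'y_i^2):\ p,p'>0,\ pp'=t^{-2}\Big\},\qquad w_i,y_i>0.$$

Given a level $\zeta$ and weights $p_j>0$ with $p_jp_{j'}=t^{-2}$ for every pair, define

$$\Psi(z)=-3\nu\ln(\zeta-f(z))+B(z)+\tfrac12\sum_{j=1}^{2m}p_ju_j^2,\qquad r_j(z)=\sqrt{p_j}\,u_j. \tag{3.1}$$

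The function $\Psi$ is convex and self-concordant. We call its minimizer $\hat z$ the *center*, and put

$$r=r(\hat z),\qquad \mu=\frac{\zeta-f(\hat z)}{3\nu},\qquad \lambda_j=\frac{\mu(1-r_j^2)}{\hat u_j}=-\mu\sqrt{p_j}\Big(r_j-\frac1{r_j}\Big). \tag{3.2}$$

Here $\mu$ is the barrier parameter at the center and $\lambda$ estimates the MPCC multiplier. These quantities appear only in the analysis.

LEMMA 3.1 (Inequalities at a center). *We have*

$$f(\hat z)-f(z)\le\nu_0\mu+\lambda^T(\hat u-u)\qquad\forall z\in\mathcal C, \tag{3.3}$$

$$f(\hat z)-f(z)\le\mu\Big(\nu-\sum_jr_j^2\,(1-u_j/\hat u_j)\Big)\qquad\forall z\in\mathcal P. \tag{3.4}$$

*Proof.* The equation $\nabla\Psi(\hat z)=0$ says that the gradient of $f-\lambda^Tu$ equals $-\mu\nabla B_0(\hat z)$. Now (S2) gives (3.3). Substituting (3.2) and using $1-u_j/\hat u_j\le1$ gives (3.4). □

In each pair, one index is labeled *closed* and the other *open*. The vectors $r^-(z),r^+(z)\in\mathbb R^m$ collect the components of $r(z)$ at the closed and the open indices, respectively. Closed weights grow at every iteration. Open weights are reduced when their terms in $\Psi$ become large. The level rises when the closed terms are large and no such reduction is due.

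**Algorithm 1**

Set $\eta=10^{-6}/\sqrt\nu$ and $\zeta^0=2$. Choose $z^\circ\in\mathcal P$ and $t^0\in(0,1]$ with $w_i^\circ y_i^\circ\le t^0$ for all $i$. For the index $j$ of each $w_i$, set $a_j=\max\{w_i^\circ,t^0\}$ and $a_{j'}=t^0/a_j$. Set $p_j^0=a_j^{-2}$ for all $j$ and assign the labels arbitrarily. Find $z^0$ with $\delta(z^0)\le0.01$.

**for** $k=0,1,2,\dots$ **do**

1. In every pair with $r_i^-(z^k)>r_i^+(z^k)+\frac12$, exchange the labels.
2. Select the first case that applies.
   - *Release:* $\|r^+(z^k)\|>100\sqrt\nu$. Multiply all open weights by $1-2\eta$ and set $\theta^k=-\eta$.
   - *Raise:* $\|r^-(z^k)\|>10\sqrt\nu$. If $\zeta^k\ge2$, **stop** and request restoration. Otherwise set $\theta^k=2000\eta$.
   - *Regular:* set $\theta^k=-\eta$.
3. Multiply all closed weights by $1+\eta$ and set $\zeta^{k+1}=\zeta^k+\theta^k(\zeta^k-f(z^k))$.
4. Obtain $z^{k+1}$ from $z^k$ by one full Newton step on the updated $\Psi$.

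**end for**

The products $p_j^kp_{j'}^k$ remain equal across pairs, and their common value defines $(t^k)^{-2}$. The stopping rule ensures $\zeta^k\le2.01$. The choice $t^0=1$ gives unit weights and needs no nearly feasible point. Finding $z^0$ is a convex centering problem, which we do not include in the iteration counts. The numerical constants are chosen to simplify the proofs.

## 4. Rate of convergence.

We first show that the iterates track the centers and that $r$ stays bounded. We then show that releases are rare, so $t^k$ decreases geometrically. Finally we show that late raises occur only just below an element of $\mathcal V$.

Let $\hat z^k,r^k,\mu^k,\lambda^k$ belong to iteration $k$. Put $\kappa^k=\|r^k\|^2$, and let $\Phi^k$ be twice the minimum of $\Psi$ at that iteration. Labels always refer to the state after Step 1. The vector $r^{\min}\in\mathbb R^m$ collects the smaller component of $r$ in each pair.

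LEMMA 4.1 (One iteration). *For all $k$ we have $\delta(z^k)\le0.01$ and $\|r^k\|\le150\sqrt\nu$. The ratios $u_j^k/\hat u_j^k$, $\hat u_j^{k+1}/\hat u_j^k$ and $\mu^{k+1}/\mu^k$ lie in $[0.98,1.02]$, and*

$$\zeta^{k+1}-\zeta^k=3\nu\mu^k\omega^k\quad\text{with}\quad \omega^k/\theta^k\in[0.99,1.01]. \tag{4.1}$$

*Both $\kappa$ and $\Phi$ decrease by at least $8000\eta\nu$ in a release and increase by at most $200\eta\nu$ in a regular iteration. In a raise, $\Phi$ does not increase.*

*Proof.* We argue by induction in parts (A)–(E). The superscript $k$ is dropped, and quantities of iteration $k+1$ carry the subscript "new".

*(A) The start.* Initially $3\nu\mu\ge1$ and $\sqrt{p_j}\,u_j^\circ\le1$. Inequality (3.4) with $z=z^\circ$ gives $-3\nu\le\nu-\|r\|^2+\sqrt\nu\|r\|$. Hence $\|r\|\le3\sqrt\nu$.

*(B) Proximity.* By (S1), $\|z-\hat z\|_z\le0.0102$. Each term of $\Psi$ contributes to this norm, so

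$$\|r(z)-r\|\le0.0102,\qquad \Big|\frac{\hat u_j}{u_j}-1\Big|\le0.0102,\qquad \Big|\frac{\zeta-f(\hat z)}{\zeta-f(z)}-1\Big|\le0.006. \tag{4.2}$$

This proves (4.1). Step 1 and $2m\le\nu$ further give

$$r_i^-\le r_i^++0.52,\qquad \|r^-\|\le\|r^{\min}\|+0.4\sqrt\nu\le\|r^+\|+0.4\sqrt\nu. \tag{4.3}$$

*(C) The parameter change.* Let $\alpha_j\in\{\eta,0,-2\eta\}$ be the relative change of $p_j$. Let $\tilde z$ be $z$ or $\hat z$, and put $\omega=(\zeta_{\rm new}-\zeta)/(\zeta-f(\tilde z))$, so that $|\omega|\le2020\eta$. At $\tilde z$, the new Hessian is at least $0.99$ times the old one. The derivative in a direction $d$, whose $u$-components we denote by $d_j$, changes by

$$\sum_j\alpha_jp_j\tilde u_jd_j-\frac{\omega}{1+\omega}\cdot\frac{3\nu\,\nabla f^Td}{\zeta-f(\tilde z)}.$$

In absolute value this is at most $D\|d\|_{\tilde z}$, where

$$D=\|\alpha\circ r(\tilde z)\|+2\sqrt\nu\,|\omega|\le0.005.$$

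Hence $\delta_{\rm new}(\tilde z)\le1.01(\delta(\tilde z)+D)$. For $\tilde z=z$ this is below $0.02$, and the Newton step restores $\delta\le0.01$.

From here on take $\tilde z=\hat z$. By (S1), the length of $\hat z_{\rm new}-\hat z$ in the new norm at $\hat z$ is at most $1.02D$. This gives the remaining ratio bounds.

*(D) The changes in $\Phi$ and $\kappa$.* Put $S=\sum_j\alpha_jr_j^2$. The inequality $\Psi_{\rm new}(\hat z_{\rm new})\le\Psi_{\rm new}(\hat z)$ gives

$$\Phi_{\rm new}-\Phi\le S-6\nu\ln(1+\omega). \tag{4.4}$$

Let $G=-3\nu\ln(\zeta_{\rm new}-f)+B$, which is a $4\nu$-self-concordant barrier. The same inequality reads $\kappa_{\rm new}-\kappa\le S+2(G(\hat z)-G(\hat z_{\rm new}))$. By convexity and (S2), the difference of the values of $G$ is at most $2\sqrt\nu\cdot1.02D$. Thus

$$\kappa_{\rm new}-\kappa\le S+5\sqrt\nu D. \tag{4.5}$$

*(E) The three cases.* In a release, $\|r^+\|\ge99.9\sqrt\nu$ and $\|r^-\|\le1.005\|r^+\|$. Therefore $S\le-0.98\eta\|r^+\|^2$ and $D\le2.3\eta\|r^+\|$. The right sides of (4.4) and (4.5) are at most $-0.86\eta\|r^+\|^2\le-8000\eta\nu$.

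In a regular iteration, $\|r^-\|\le10.02\sqrt\nu$. Then $S\le101\eta\nu$ and $D\le12.1\eta\sqrt\nu$, so both right sides are at most $200\eta\nu$.

In a raise, $\|r^-\|\le100.5\sqrt\nu$ by (4.3). Then $S\le10101\eta\nu$, while $6\nu\ln(1+\omega)\ge11000\eta\nu$.

In the last two cases $\|r\|\le142\sqrt\nu$, and (4.5) gives $\|r_{\rm new}\|\le150\sqrt\nu$. In a release $\kappa$ decreases. This completes the induction. □

Since $w_iy_i=t\,r_j(z)r_{j'}(z)$, both $z^k$ and $\hat z^k$ satisfy

$$w^Ty\le12000\,\nu\,t^k. \tag{4.6}$$

LEMMA 4.2 (Decrease of $t^k$). *For all $k$,*

$$t^0e^{-0.5\eta k}\le t^k\le2\sqrt{t^0}\,e^{-0.4\eta k}. \tag{4.7}$$

*If none of the iterations $k,\dots,k+n-1$ is a raise, then $t^{k+n}\le30\,t^ke^{-0.4\eta n}$.*

*Proof.* The lower bound holds because $p_jp_{j'}$ grows by a factor of at most $1+\eta$ per iteration.

Consider $n$ consecutive iterations containing $n_1$ releases. Let $\Delta\ge0$ bound the net decrease of $\Phi$ over these iterations. If there is no raise, $\Delta$ may instead bound the net decrease of $\kappa$. Lemma 4.1 gives $8000\,n_1\le200\,n+\Delta/(\eta\nu)$. Hence $\ln t$ changes by

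$$-\tfrac n2\ln(1+\eta)-\tfrac{n_1}2\ln(1-2\eta)\le-0.4\eta n+\frac{\Delta}{7000\nu}. \tag{4.8}$$

For $\kappa$ we can take $\Delta=22500\nu$, which proves the last claim.

Let $z^c$ minimize $B$. At the point $z^\circ+t^0(z^c-z^\circ)$ we have $u_j\le2a_j$. Evaluating the initial $\Psi$ there and using (S2) gives

$$\tfrac12\Phi^0\le B(z^c)+\nu\ln(1/t^0)+2\nu.$$

Since $\zeta^k-f\le2.01$, we also have $\frac12\Phi^k\ge B(z^c)-3\nu$. Thus (4.8) applies to the first $k$ iterations with $\Delta=2\nu(5+\ln(1/t^0))$, and (4.7) follows. □

LEMMA 4.3 (Raises). *Suppose the raise case is selected at iteration $k$. Every feasible $z^*$ with $u^*\le(1+10^{-4})\hat u^k$ satisfies*

$$f(\hat z^k)+77\nu\mu^k\le f(z^*). \tag{4.9}$$

*In particular, $77\nu\mu^k\le\varrho(\sqrt{12000\nu t^k})$.*

*Proof.* By (4.2) and (4.3), $\|r^{\min}\|\ge9\sqrt\nu$. The set $J(z^*)$ meets every pair, so

$$\sum_jr_j^2(1-u_j^*/\hat u_j)\ge81\nu-10^{-4}\|r\|^2\ge78\nu.$$

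Now apply (3.4). The last claim follows from (4.6). □

THEOREM 4.4 (Linear convergence). *Let Assumptions (A) hold, and fix $\bar\tau>0$ with $\varrho(\bar\tau)\le1$.*

(i) *Every iterate satisfies $(w^k)^Ty^k\le24000\,\nu\sqrt{t^0}\,e^{-0.4\eta k}$. The algorithm cannot stop once this bound is at most $\bar\tau^2$. In particular, it never stops if $t^0$ is small enough.*

*For a run that does not stop, there is a value $v\in\mathcal V$ with the following properties. The constants implied in* (iii) *and* (iv) *may depend on the run.*

(ii) *$\zeta^k\to v$, $f(z^k)\to v$ and $\mu^k\to0$. Every accumulation point of $\{z^k\}$ or $\{\hat z^k\}$ is feasible and tight.*

(iii) *$f(z^k)<\zeta^k\le v+\mathcal O(t^k)\le v+\mathcal O(e^{-0.4\eta k})$.*

(iv) *If $\varrho(\tau)=\mathcal O(\tau^\gamma)$ with $\gamma\in(0,1]$, then $\mu^k$ and $|f(z^k)-v|$ are $\mathcal O(e^{-0.2\gamma\eta k})$.*

*Proof.* The bound in (i) combines (4.6) and (4.7). At a stop we have $3\nu\mu^k\ge1$. This contradicts Lemma 4.3 when $12000\nu t^k\le\bar\tau^2$. Now suppose that the run does not stop.

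*(A) Limits of centers.* Let $\hat z^k\to\bar z$ along a subsequence. By (4.6) and (4.7), $\bar z$ is feasible. Since $r^k$ is bounded, (3.4) gives

$$f(\hat z^k)-f(\bar z)\le\mu^k\Big(\nu-\sum_{j\in J(\bar z)}(r_j^k)^2+o(1)\Big). \tag{4.10}$$

If also $\mu^k\to0$ along the subsequence, then $(\lambda^k)^T\hat u^k\to0$ and $\lambda_j^k\to0$ for $j\notin J(\bar z)$. In that case (3.3) shows that $\bar z$ is tight.

*(B) Finitely many raises.* The levels eventually decrease to a limit $v$, and $\mu^k\to0$ by (4.1). By (A), all accumulation points of the centers are tight with value $v$. By (4.10) and compactness, $\zeta^k-v\le4.1\nu\mu^k$ for large $k$. Hence

$$\zeta^k-v\ \ge\ \zeta^k-\zeta^{k+1}\ \ge\ 2.97\eta\nu\mu^k\ \ge\ 0.7\eta(\zeta^k-v).$$

Thus $\zeta^k-v$ and $\mu^k$ are $\mathcal O(e^{-0.7\eta k})$. By (4.7) they are $\mathcal O(t^k)$.

*(C) Infinitely many raises.* Let $\hat z^k\to\bar z$ along a subsequence of raises. For large $k$, Lemma 4.3 applies with $z^*=\bar z$. It shows that $\mu^k\to0$ along the subsequence, so $f(\bar z)\in\mathcal V$ and $\zeta^k\to f(\bar z)$. It also gives

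$$\zeta^{k+1}\le f(\hat z^k)+3.01\nu\mu^k\le f(\bar z)-73\nu\mu^k.$$

Let $v^k$ be an element of $\mathcal V$ nearest to $\zeta^k$. By compactness, along the whole sequence of raises,

$$v^k-\zeta^k\to0,\qquad\text{and eventually}\quad \zeta^{k+1}\le v^k-73\nu\mu^k. \tag{4.11}$$

If $k<l$ are consecutive late raises, then $\zeta^l\le\zeta^{k+1}<v^k$. Since $\mathcal V$ is finite, $v^l\le v^k$. Hence $v^k$ is eventually a constant $v$ along the raises.

Every late level is below $v$ and is at least the level at the next raise. So $\zeta^k\to v$ from below, and (4.1) gives $\mu^k\to0$ along the whole sequence.

*(D) Conclusion.* Parts (A)–(C) prove (iii), and they prove (ii) for the centers. Suppose $z^k$ and $\hat z^k$ converge along a common subsequence. By (4.2), the two limits have the same zero set $J$ and the same value $v$. This proves (ii) for the iterates.

In case (B), claim (iv) is immediate. In case (C), Lemma 4.3 and (4.7) show that a raise at iteration $l$ increases the level by $\mathcal O(e^{-0.2\gamma\eta l})$. The difference $v-\zeta^k$ is at most the sum of the remaining increases, so it is $\mathcal O(e^{-0.2\gamma\eta k})$. The bounds on $\mu^k$ and $|f(z^k)-v|$ follow from (4.1) and (4.2). □

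Restoration can be carried out by any descent method for $\min\{w^Ty:z\in\mathcal P\}$ whose accumulation points are stationary. After each stop, run that method until Algorithm 1 can be restarted with $t^0$ halved. By Theorem 4.4(i) there are finitely many restarts. So either restoration accumulates at an infeasible stationary point of $w^Ty$, or Theorem 4.4 applies to the last run.

The next bound contains no run-dependent constant. Its $1/\epsilon$ term comes from a descent count of the kind used by Ye [17].

THEOREM 4.5 (Iteration bound). *Let Assumptions (A) hold. Given $\epsilon\in(0,1)$, choose $0<\tau\le\min\{\epsilon,1/\nu\}$ with $\varrho(\tau)\le\epsilon$, and put $\ell=\lceil\log_2(1/\tau)\rceil$. Unless it stops, Algorithm 1 reaches within*

$$\mathcal O\Big(\sqrt\nu\,\big(\ell+\min\{1/\epsilon,\ \ell(2\ell+1)^m\}\big)\Big)$$

*iterations an iterate with $(w^k)^Ty^k\le\epsilon^2$ and $\nu\mu^k\le\epsilon$. This iterate satisfies $f(z^k)\le f(z)+\mathcal O(\epsilon)$ for all $z\in\mathcal P$ with $u\le2u^k$. The implied constants are absolute.*

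*Proof.* By (3.4) and Lemma 4.1,

$$\zeta^k\le f(z)+45004\,\nu\mu^k\qquad\text{for all }z\in\mathcal P\text{ with }u\le3\hat u^k. \tag{4.12}$$

This gives the objective estimate.

After $\mathcal O(\sqrt\nu\,\ell)$ iterations, $12000\nu t^k\le\tau^2$ holds permanently. Consider the subsequent iterations before the first one with $\nu\mu^k\le\epsilon$. None is a raise, by Lemma 4.3. Each lowers the level by at least $2.97\eta\nu\mu^k$, so there are at most $1/(\eta\epsilon)$ of them.

For the other bound, assign $\hat u_j^k$ to class $0$ if $\hat u_j^k\le\tau$, and otherwise to its dyadic interval $(2^{-i},2^{1-i}]$, where $1\le i\le\ell$. Every pair has a member in class $0$. Assign $\nu\mu^k\in(\epsilon,1]$ to its dyadic interval as well. This sorts the iterations into at most $\ell(2\ell+1)^m$ groups.

Let $k$ and $l$ be the first and last iterations of a group. Choose $z^*\in\mathcal R(\hat z^l,\tau)$ with $f(z^*)\le f(\hat z^l)+\epsilon$. Then $u^*\le3\hat u^k$, and (4.12) gives $\zeta^k-\zeta^l\le45005\,\nu\mu^k$. Every iteration of the group lowers the level by at least $1.4\eta\nu\mu^k$. Hence the group has $\mathcal O(\sqrt\nu)$ members. □

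For a rational polytope, Lemma 2.4 allows $\ell$ to be $\log_2(1/\epsilon)$ plus a polynomial in the input length. The bound is then polynomial for each fixed $m$. This is a property of Algorithm 1 and not a new complexity result for the problem class, which for fixed $m$ can also be solved by enumerating the $2^m$ branches.

## 5. Convergence to local minimizers.

A tight point may admit descent along a pair in which both variables vanish. We now show that the exchange of labels excludes such limits when the multipliers are unique.

THEOREM 5.1 (Strong stationarity and bounded ratio). *Let Assumptions (A) hold, and consider a run that does not stop.*

(i) *If all accumulation points of $\{z^k\}$ are strongly stationary, then $\mu^k/t^k$ is bounded, and*

$$\mu^k+|f(z^k)-v|+(w^k)^Ty^k=\mathcal O(e^{-0.4\eta k})$$

*with a run-dependent constant.*

(ii) *If $\Lambda(\bar z)$ is a singleton at every accumulation point $\bar z$, then $\lambda^k$ converges and every accumulation point is a strongly stationary local minimizer. The conclusions of* (i) *then hold.*

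*Proof.* For a tight point with value $v$, both $\Lambda(\bar z)$ and strong stationarity depend only on $J(\bar z)$. By (4.2) we may therefore work with accumulation points of the centers.

For (i), Proposition 2.3, compactness and (4.6) give $v-f(\hat z^k)\le\mathcal O(t^k)$. Together with Theorem 4.4(iii), this yields $3\nu\mu^k=\zeta^k-f(\hat z^k)=\mathcal O(t^k)$. The remaining estimates follow from (4.2), (4.6) and (4.7).

The proof of (ii) has five parts. The symbols $c$ and $C$ denote positive constants independent of $k$.

*(A) Convergence of the multipliers.* Let $\hat z^k\to\bar z$ along a subsequence. Then $\lambda_j^k\to0$ for $j\notin J(\bar z)$, and (3.3) gives

$$f(z)-(\lambda^k)^Tu\ge v-o(1)\qquad\forall z\in\mathcal C.$$

If $\lambda^k$ were unbounded along the subsequence, normalization would produce a vector $\xi\ne0$, supported on $J(\bar z)$, with $\xi^Tu\le0$ on $\mathcal C$. Adding $\xi$ to the element of $\Lambda(\bar z)$ would give a second element. Hence $\lambda^k$ is bounded along the subsequence, and it converges there to the unique multiplier.

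That multiplier depends only on $J(\bar z)$. So the whole sequence $\{\lambda^k\}$ is bounded and has finitely many accumulation points. By Lemma 4.1, limits of $\hat z^k$ and $\hat z^{k+1}$ along a common subsequence have the same zero set. Thus $\lambda^{k+1}-\lambda^k\to0$, and $\lambda^k$ converges to some $\bar\lambda$. This vector is the multiplier of every accumulation point.

Put $I=\{j:\bar\lambda_j<0\}$. By (3.2) and the bound on $r^k$, for large $k$,

$$r_j^k>1\quad\text{and}\quad(\mu^k)^2p_j^k\ge c\qquad\forall j\in I. \tag{5.1}$$

Since $\lambda_j^k/\bar\lambda_j\to1$ for $j\in I$, inequality (2.1) also gives

$$v-f(\hat z^k)\le-\sum_{j\in I}\bar\lambda_j\hat u_j^k\le\mu^k\Big(\sum_{j\in I}(r_j^k)^2+o(1)\Big). \tag{5.2}$$

*(B) No pair lies in $I$.* Suppose $j,j'\in I$, and put $\psi(s)=s-1/s$. By (3.2),

$$\frac{\psi(r_j^k)}{\psi(r_{j'}^k)}=\frac{\lambda_j^k}{\lambda_{j'}^k}\Big(\frac{p_{j'}^k}{p_j^k}\Big)^{1/2}. \tag{5.3}$$

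Suppose a late exchange opens $j$. At that iteration $r_j^k\ge r_{j'}^k+0.48$ and $r^k_{j'}>1$, so the left side of (5.3) is at least $1+0.48/(150\sqrt\nu)$. While $j$ remains open, $p_{j'}^k/p_j^k$ increases. The quotient $\lambda_j^k/\lambda_{j'}^k$ has a positive limit. If the exchange is late enough, the left side therefore stays above $1$. Then $r_j^k>r_{j'}^k$, which prevents another exchange.

So one index of the pair is eventually always open, and its weight is bounded. This contradicts (5.1), because $\mu^k\to0$.

*(C) The ratio at raises.* We claim that $c\le\mu^k/t^k\le C$ along the raises. By compactness it suffices to consider a subsequence of raises with $\hat z^k\to\bar z$. Write $J=J(\bar z)$, and note that $I\subseteq J$. Adding (4.10) and (5.2) yields

$$\sum_{j\in J\setminus I}(r_j^k)^2\le\nu+o(1).$$

At a raise $\|r^{\min}\|^2\ge81\nu$. The pairs that meet $J\setminus I$ contribute at most $\nu+o(1)$ to this sum. The pairs with a component below $2$ contribute at most $4m\le2\nu$. Hence some pair avoids $J\setminus I$ and has $r_j^k,r_{j'}^k\ge2$.

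One index of this pair, say $j$, lies in $J$ and hence in $I$. By (B) we have $j'\notin I$, so $j'\notin J$. It follows that

$$\mu^k\sqrt{p_j^k}=\frac{|\lambda_j^k|}{\psi(r_j^k)}\qquad\text{and}\qquad\sqrt{p_{j'}^k}=\frac{r_{j'}^k}{\hat u_{j'}^k}$$

are bounded above and away from zero. Their product is $\mu^k/t^k$.

*(D) The ratio at all iterations.* If there are finitely many raises, then $\mu^k=\mathcal O(t^k)$ by part (B) of the proof of Theorem 4.4. Otherwise, let $k<l$ be consecutive late raises. By (4.11) and (5.2),

$$73\nu\mu^k\le v-\zeta^{k+1}\le v-\zeta^l\le v-f(\hat z^l)\le C\mu^l.$$

Since $t^{k+1}\le t^k$, Lemma 4.2 gives $t^l\le30\,t^ke^{-0.4\eta(l-k-1)}$. Consequently

$$\frac{\mu^l}{t^l}\ge c\,\frac{\mu^k}{t^k}\,e^{0.4\eta(l-k)}.$$

By (C), $l-k$ is bounded. Both $\mu$ and $t$ change by bounded factors in one iteration, so $\mu^k/t^k$ is bounded along the whole sequence.

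*(E) Partners of indices in $I$ stay positive.* Let $j\in I$. By (D) and (5.1),

$$p_{j'}^k=\frac{(\mu^k/t^k)^2}{(\mu^k)^2p_j^k}\le C.$$

If $j'$ is open at a late iteration, then (4.3) and (5.1) give $r_{j'}^k>0.48$, and so $p_{j'}^k>0.23$ by (A2). A weight decreases only when its index is open. Therefore $p_{j'}^k\ge c$ for all $k$.

Suppose that $\hat u_{j'}^k\to0$ along a subsequence. By Lemma 4.1 and the upper bound on $p^k_{j'}$, for every $n$ there are $n$ consecutive late iterations with $r_{j'}^k<0.48$. During these iterations $j'$ is closed, and its weight is multiplied by $(1+\eta)^n$. For large $n$ this contradicts $c\le p_{j'}^k\le C$.

Thus $\bar\lambda_j<0$ implies $\bar u_{j'}>0$ at every accumulation point $\bar z$. Each such point is strongly stationary, and it is a local minimizer by Proposition 2.3. □

## 6. Conclusions.

For convex programs with complementarity constraints, the short-step rate $1-c/\sqrt\nu$ is attainable with one Newton step per iteration. In every run that does not request restoration, it governs the complementarity residual and the objective excess without regularity assumptions at the limit. When the MPCC multipliers exist and are unique, the same iteration accumulates only at local minimizers, with convergent multiplier estimates and a bounded ratio $\mu/t$. For convex data and a modified method, this addresses the questions on global convergence, bounded multipliers and degeneracy raised in [13].

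The proofs use the convexity of $\mathcal C$, so they do not cover the nonlinear equality constraints allowed in [13]. Without unique multipliers, the limits are only shown to be tight. We do not claim an iteration bound that is polynomial in both $m$ and $\log(1/\epsilon)$. The step sizes are conservative, and the method has not been tested numerically.

## REFERENCES

[1] M. Anitescu, P. Tseng, and S. J. Wright, *Elastic-mode algorithms for mathematical programs with equilibrium constraints: global convergence and stationarity properties*, Math. Program., 110 (2007), pp. 337–371.

[2] A. Beck, A. Ben-Tal, and L. Tetruashvili, *A sequential parametric convex approximation method with applications to nonconvex truss topology design problems*, J. Global Optim., 47 (2010), pp. 29–51.

[3] E. G. Birgin and J. M. Martínez, *Augmented Lagrangian methods with telescopic subproblems for MPCCs and cardinality constraints with general constraints: constraint-preserving swaps and B-stationarity*, arXiv:2611.08404, 2026.

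[4] V. DeMiguel, M. P. Friedlander, F. J. Nogales, and S. Scholtes, *A two-sided relaxation scheme for mathematical programs with equilibrium constraints*, SIAM J. Optim., 16 (2005), pp. 587–609.

[5] G. Giallombardo and D. Ralph, *Multiplier convergence in trust-region methods with application to convergence of decomposition methods for MPECs*, Math. Program., 112 (2008), pp. 335–369.

[6] O. Hinder and Y. Ye, *Worst-case iteration bounds for log barrier methods on problems with nonconvex constraints*, arXiv:1807.00404, 2018.

[7] Z. Hu, X. Liu, S. Zeng, and J. Zhang, *Randomized branch methods with inexact subproblems for Bouligand stationarity in linear and quadratic programs with complementarity constraints*, arXiv:2609.29888, 2026.

[8] S. Leyffer, G. López-Calva, and J. Nocedal, *Interior methods for mathematical programs with complementarity constraints*, SIAM J. Optim., 17 (2006), pp. 52–77.

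[9] Yu. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, Boston, 2004.

[10] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, Philadelphia, 1994.

[11] A. Nurkanović and S. Leyffer, *A globally convergent method for computing B-stationary points of mathematical programs with equilibrium constraints*, arXiv:2501.13835, 2025.

[12] A. Pozharskiy, F. Pacaud, M. Diehl, and A. Nurkanović, *CCOpt: an open-source solver for large-scale mathematical programs with complementarity constraints*, arXiv:2604.18726, 2026.

[13] A. U. Raghunathan and L. T. Biegler, *An interior point method for mathematical programs with complementarity constraints (MPCCs)*, SIAM J. Optim., 15 (2005), pp. 720–750.

[14] J. Renegar, *A polynomial-time algorithm, based on Newton's method, for linear programming*, Math. Program., 40 (1988), pp. 59–93.

[15] H. Scheel and S. Scholtes, *Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity*, Math. Oper. Res., 25 (2000), pp. 1–22.

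[16] S. Scholtes, *Convergence properties of a regularization scheme for mathematical programs with complementarity constraints*, SIAM J. Optim., 11 (2001), pp. 918–936.

[17] Y. Ye, *On the complexity of approximating a KKT point of quadratic programming*, Math. Program., 80 (1998), pp. 195–211.
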